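# Which Inverse Hessian Should Be Sparse? Link-Specific Weights and the Sparsity Barrier in High-Dimensional Binary Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In linear regression with Gaussian design, a sparse precision matrix permits root-$n$ inference on a coefficient even when the sparsity $k$ of the regression vector exceeds $\sqrt n/\log p$. This article asks whether a sparse inverse Hessian does the same in binary generalized linear models. We consider a smooth link $f$ with regular tails, an unknown sub-Gaussian design, and a regression vector $\beta$ of bounded norm, and we assume that the relevant column of $\{E[\omega(X^\top\beta)XX^\top]\}^{-1}$ is $s$-sparse for a given weight $\omega$. Up to scale, exactly one weight helps: $\omega=\sqrt{f'}$. For every other smooth bounded weight, including the Fisher weight, the minimax length of confidence intervals is of order $n^{-1/2}+k\log p/n$, even if the matrix is known to be diagonal. For $\omega=\sqrt{f'}$, an estimator computed by convex programming is asymptotically normal when $k\log p=o(n^{2/3})$ and $s\log p=o(\sqrt n)$. As a condition on $k\log p$ alone, the exponent $2/3$ cannot be raised. For polynomial $p$, we show that low-degree statistics cannot pass $n^{2/3}$ and that no procedure can pass $n^{3/4}$; the range between remains open for unrestricted procedures. The lower bounds assume $3\le k\le p^\gamma$ with $\gamma<1/2$, $k\log p=o(n)$, and sufficiently large constants in the parameter space.

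**KEYWORDS:** Adaptivity; Confidence interval; Link functions; Minimax lower bound; Schwarzian derivative; Weighting

## 1. Introduction

Binary regression with more covariates than observations is now routine. Confidence intervals (CIs) for its coefficients are usually obtained by correcting the bias of a penalized estimator. Cai, Guo, and Ma (2021) developed such a correction for general links. They showed that the optimal length under an unknown design is $n^{-1/2}+k\log p/n$, up to a factor $\sqrt{\log n}$ in the second term. Root-$n$ inference therefore requires $k\log p\lesssim\sqrt n$, which we call the sparsity barrier.

Their link-specific weighting dispenses with a sparse inverse Hessian, an assumption common in earlier work. This leaves open what the assumption is worth when it does hold. In linear regression it can replace the ultra-sparsity of $\beta$ (Javanmard and Montanari 2018). The standard theory for generalized linear models (GLMs), in contrast, imposes both conditions. We show that this is unavoidable for the usual Hessian, and that each link has one other matrix for which it is avoidable.

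### 1.1. Problem Formulation

We observe $n$ independent copies of $(X,y)\in\mathbb R^p\times\{0,1\}$ with
$$y\mid X\sim\mathrm{Bernoulli}(f(X^\top\beta)),\qquad X\sim P_X. \tag{1}$$
The link $f$ is known, $P_X$ is unknown, and the target is $\beta_1$. For fixed $M,R>0$, let $\Theta(k)$ be the set of $\theta=(\beta,P_X)$ such that $\|\beta\|_0\le k$, $\|\beta\|_2\le R$, and
$$E\exp\{(v^\top X)^2/M^2\}\le2,\qquad E(v^\top X)^2\ge 1/M\qquad\text{for all unit vectors }v.$$

A *weight* is a bounded, infinitely differentiable function $\omega:\mathbb R\to(0,\infty)$. Define
$$H_\omega=E[\omega(X^\top\beta)XX^\top],\qquad \Theta_\omega(k,s)=\{\theta\in\Theta(k):\|H_\omega^{-1}e_1\|_0\le s\}.$$
The matrix $H_\omega$ is the population Hessian of the loss whose derivative in the index $t=X^\top\beta$ is $-\omega(t)\{y-f(t)\}/f'(t)$.

**Example 1. Fisher weight.** The likelihood gives $\omega=(f')^2/\{f(1-f)\}$. Sparsity conditions on the inverse of this matrix appear in van de Geer et al. (2014), Belloni, Chernozhukov, and Wei (2016), and Ning and Liu (2017).

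**Example 2. Constant weight.** The choice $\omega=1$ gives a sparse precision matrix condition, as in Ma, Cai, and Li (2021).

**Example 3. Square-root weight.** Let $\omega_*=\sqrt{f'}$ and write $\Theta_*=\Theta_{\omega_*}$. For the logistic link, $H_{\omega_*}$ is proportional to the second moment matrix under the normalized geometric mean of the case and control densities. Suppose, for instance, that the model has an intercept and the other covariates are Gaussian within each class, with common covariance $\Sigma_0$. Then one may take $s=1+\|\Sigma_0^{-1}e_1\|_0$.

For $0<\alpha<1/2$, the minimax expected length over a space $\Theta$ is
$$L_\alpha^*(\Theta)=\inf_{\mathrm{CI}}\ \sup_{\theta\in\Theta}E_\theta L(\mathrm{CI}).$$
Here $L$ denotes length, and the infimum is over CIs that cover $\beta_1$ with probability at least $1-\alpha$ throughout $\Theta$. We ask which weights allow $L_\alpha^*(\Theta_\omega(k,s))\lesssim n^{-1/2}$ beyond the barrier, and how far beyond. Throughout,
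$$\delta=\frac{k\log p}{n}.$$

### 1.2. Main Results and Contributions

The results concern links satisfying (L1) and (L2) of Section 3.1, which include the logistic, probit, and Student $t$ links, and they assume $\delta\to0$. The lower bounds also require $3\le k\le p^\gamma$ for some $\gamma<1/2$, and sufficiently large $M$ and $R$.

1. **Every weight but one leaves the barrier in place.** If $\omega$ is not proportional to $\sqrt{f'}$, then $L_\alpha^*(\Theta_\omega(k,s))\asymp n^{-1/2}+\delta$ for every $s\ge1$ (Theorem 2). This applies to Examples 1 and 2 for every link considered. Neither standard assumption improves the minimax rate.

2. **The square-root weight breaks the barrier.** Over $\Theta_*(k,s)$ with $s\le k$, we construct an estimator with error
$$O_P\big(n^{-1/2}+s\log p/n+\delta^{3/2}\big).$$
It uses neither $k$ nor $s$. It yields root-$n$ CIs when $k\log p=o(n^{2/3})$ and $s\log p=o(\sqrt n)$ (Theorem 1).

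3. **The gain has limits.** We determine the exact order of $L^*_\alpha(\Theta_*(k,s))$ for all $s$ when $k\log p\lesssim n^{2/3}$, and also when $k$ is bounded. The latter case shows that $\delta^{3/2}$ cannot be replaced by a higher power of $\delta$. For general $k$, every CI incurs a term $\delta^2$ (Theorem 3), and every low-degree estimator incurs $\delta^{3/2}$ (Theorem 4).

### 1.3. Related Work

For linear regression with Gaussian design, the benefit of a sparse precision matrix was established by Javanmard and Montanari (2018), Bellec and Zhang (2022), and Bradic, Fan, and Zhu (2022). The lower bounds of order $k\log p/n$ in Cai and Guo (2017) and Cai, Guo, and Ma (2021) allow a dense inverse, so they do not apply to $\Theta_\omega(k,s)$ with small $s$.

For the logistic link, Tchetgen Tchetgen, Robins, and Rotnitzky (2010) and Tan (2019) constructed doubly robust estimators. These rest on a model for the conditional law or conditional mean of the target covariate among controls. Our assumption restricts only a linear projection and covers noncanonical links. Jin and Syrgkanis (2025) proved that a squared nuisance error is unavoidable for certain generalized regression functionals. Their alternatives range over nonparametric neighborhoods, whereas ours must be exact sparse GLMs with a prescribed Hessian structure.

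Mackey, Syrgkanis, and Zadik (2018) used second-order orthogonality to reach sparsity $n^{2/3}/\log p$ in partially linear regression with a non-Gaussian treatment residual. Bonhomme, Jochmans, and Weidner (2024) constructed higher-order orthogonal scores in likelihood models. Their projection needs linearly independent likelihood derivatives, which a single Bernoulli response supplies only to first order.

Several of our ingredients are classical. Division by $\sqrt{f'}$ turns Newton's root-finding method into Halley's (Alefeld 1981). For the logistic link it produces the exponential loss (Friedman, Hastie, and Tibshirani 2000). Anscombe (1964) studied parametrizations that remove the third derivative of a log-likelihood. Our lower bounds combine the sparse-prior argument of Cai and Guo (2017) with hidden-direction distributions in the style of Diakonikolas, Kane, and Stewart (2017). Hermite expansions were also used for lower bounds by Cai, Guo, and Ma (2021).

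### 1.4. Organization and Notation

Section 2 presents the method, Section 3 its theory and the lower bounds, and Section 4 a discussion. Proofs are in the Appendix.

Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ do not depend on $n,p,k,s$ or $\theta$. Limits are taken as $n,p\to\infty$ with $\delta\to0$. All $O_P$ and $o_P$ statements are uniform over the parameter space in question. We write $\phi$ for the standard normal density, $z_{\alpha/2}$ for its upper $\alpha/2$ quantile, and $a\wedge b=\min(a,b)$.

## 2. Statistical Inference With the Square-Root Weight

### 2.1. Choosing the Weight

This subsection is motivational. Put $\psi_\omega(y,t)=\omega(t)\{y-f(t)\}/f'(t)$ and $u=H_\omega^{-1}e_1$. Given estimates $\hat\beta$ and $\hat u$, a bias correction adds to $\hat\beta_1$ the average of $\hat u^\top X\,\psi_\omega(y,X^\top\hat\beta)$ over fresh data. With $\Delta=\hat\beta-\beta$, a formal expansion of the resulting bias gives
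$$\underbrace{(u-\hat u)^\top H_\omega\Delta}_{\text{projection error}}+\underbrace{E\big[(\omega\kappa_\omega)(X^\top\beta)\,(\hat u^\top X)(X^\top\Delta)^2\big]}_{\text{curvature error}}+O(\|\Delta\|_2^3),$$
where
$$\kappa_\omega=\frac{f''}{2f'}-\frac{\omega'}{\omega}=\Big(\log\frac{\sqrt{f'}}{\omega}\Big)'. \tag{2}$$

Sparsity of $u$ can reduce the projection error. The curvature error is generally of order $\|\Delta\|_2^2\asymp\delta$, unless $\kappa_\omega\equiv0$, that is, unless $\omega\propto\sqrt{f'}$. We therefore use
$$\psi(y,t)=\frac{y-f(t)}{\sqrt{f'(t)}}.$$
Primes on $\psi$ denote derivatives in $t$. The function $g=(f')^{-1/2}$ satisfies $2f'g'+f''g=0$ and $g''=-Sg/2$, where
$$S=\frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2$$
is the Schwarzian derivative of $f$. Consequently, for every real $y$,
$$\psi''(y,t)=-\tfrac12S(t)\,\psi(y,t). \tag{3}$$

Removing the curvature is not yet enough. Estimating $u$ with the fitted weights $\omega_*(X^\top\hat\beta)$ can leave an error of order $\sqrt\delta$, which restores a projection error of order $\delta$. By (3), however, the outcome-dependent quantity $-\psi'(y,X^\top\hat\beta)$ estimates $\omega_*(X^\top\beta)$ with only second-order bias. Step 3 below uses this fact.

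### 2.2. The Estimator

Split the data into four equal folds, and write $\mathbb E_j$ for the average over fold $j$. Let $\lambda=C_\lambda\sqrt{\log p/n}$, where $C_\lambda$ is a sufficiently large constant depending on $f,M,R$. If a program has no minimizer, its output is set to zero.

**Step 1.** With $F$ an antiderivative of $f$, compute
$$\hat\beta^0\in\arg\min_b\ \mathbb E_1[F(X^\top b)-yX^\top b]+\lambda\|b\|_1 .$$

**Step 2.** Set $\hat G=\mathbb E_2[\omega_*(X^\top\hat\beta^0)XX^\top]$. For $z\in\mathbb R^p$, define
$$\mathcal L(z)\in\arg\min_x\ \tfrac12x^\top\hat Gx-z^\top x+\lambda\|x\|_1,$$
and let $\hat u^0=\mathcal L(e_1)$.

**Step 3.** Let $\mathbb M_3$ denote the coordinatewise median of the means of $\lceil24\log p\rceil$ equal blocks of fold 3. Compute
$$\hat g=\mathbb M_3[\psi(y,X^\top\hat\beta^0)X],\qquad \hat r=e_1+\mathbb M_3[\psi'(y,X^\top\hat\beta^0)(X^\top\hat u^0)X],$$
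and update both vectors:
$$\hat\beta=\mathcal L(\hat G\hat\beta^0+\hat g),\qquad \hat u=\mathcal L(\hat G\hat u^0+\hat r).$$

**Step 4.** For $i$ in fold 4, let $\hat\xi_i=\hat u^\top X_i\,\psi(y_i,X_i^\top\hat\beta)$, and compute $\hat\beta_1+\mathbb E_4\hat\xi$.

Repeat these steps over the four cyclic rotations of the folds, and let $\tilde\beta_1$ be the average of the four results. This is cross-fitting (Chernozhukov et al. 2018). All the programs are convex. Medians of means (see Lugosi and Mendelson 2019) are used because $\psi$ can have heavy tails, as it does for the probit link.

When $s=1$ is assumed, we have $u=e_1/(H_{\omega_*})_{11}$, and $\hat u$ may be replaced by
$$\hat u=-e_1\big/\mathbb E_3[\psi'(y,X^\top\hat\beta^0)(e_1^\top X)^2]. \tag{4}$$

### 2.3. CIs and Statistical Tests

The rotations define $\hat\xi_i$ for every observation. With $\hat\sigma^2=n^{-1}\sum_i\hat\xi_i^2$, the proposed interval is
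$$\mathrm{CI}_\alpha=\big[\tilde\beta_1-z_{\alpha/2}\hat\sigma/\sqrt n,\ \ \tilde\beta_1+z_{\alpha/2}\hat\sigma/\sqrt n\big]. \tag{5}$$
The associated test rejects $\beta_1=b$ when $b\notin\mathrm{CI}_\alpha$.

## 3. Theoretical Properties

### 3.1. Asymptotic Normality

We assume the following throughout, for some constant $B$.

**(L1).** The link $f:\mathbb R\to(0,1)$ is an infinitely differentiable bijection with $0<f'\le B\sqrt{f(1-f)}$.

**(L2).** For all $t$,
$$\frac{|f''(t)|}{f'(t)}\le B(1+|t|),\qquad \frac{|f'''(t)|+f(t)\{1-f(t)\}}{f'(t)}\le B(1+|t|)^B.$$

The logistic and Student $t$ links satisfy these conditions by direct calculation, and the probit link does so by the Mills ratio bounds. Individual probabilities need not be bounded away from zero and one.

**Theorem 1.** Let $1\le s\le k$, $u=H_{\omega_*}^{-1}e_1$, and $\xi_i=u^\top X_i\,\psi(y_i,X_i^\top\beta)$. Uniformly over $\Theta_*(k,s)$,
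$$\tilde\beta_1-\beta_1=\frac1n\sum_{i=1}^n\xi_i+o_P(n^{-1/2})+O_P\Big(\frac{s\log p}{n}+\delta^{3/2}\Big). \tag{6}$$
If $s=1$ and (4) is used, the term $s\log p/n$ can be omitted. In both versions, $\sigma^2=E\xi_1^2\asymp1$, $\hat\sigma^2=\sigma^2+o_P(1)$, and $\sum_i\xi_i/(\sigma\sqrt n)$ converges uniformly in distribution to $N(0,1)$.

In particular, suppose $k\log p=o(n^{2/3})$ and $s\log p=o(\sqrt n)$. Then the coverage of (5) tends uniformly to $1-\alpha$, and its length is $\{2z_{\alpha/2}\sigma+o_P(1)\}/\sqrt n$.

### 3.2. Optimal Expected Lengths

The lower bounds use one more condition.

**(A).** We have $3\le k\le p^\gamma$ for a fixed $\gamma<1/2$, and $M$ exceeds a sufficiently large absolute constant.

The next theorem shows that no procedure can remove the curvature error of Section 2.1.

**Theorem 2.** Assume (A). Let $\omega$ be a weight with $\kappa_\omega(a)\ne0$ for some $|a|\le R/2$.

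(a) For every $s\ge1$,
$$L_\alpha^*(\Theta_\omega(k,s))\asymp\frac1{\sqrt n}+\frac{k\log p}{n}.$$
The same rate holds over the subspace on which $H_\omega$ is diagonal.

(b) There is $c>0$ such that every test of $\beta_1=0$ with level $\alpha$ over $\Theta_\omega(k,2)$ has power at most $\alpha+o(1)$ at some point of $\Theta_\omega(k,2)$ with $|\beta_1|\ge c\delta$.

By (2), the hypothesis on $\omega$ holds for all large $R$ unless $\omega\propto\sqrt{f'}$.

**Corollary 1.** Assume (A). For every link satisfying (L1) and (L2) and all sufficiently large $R$, Theorem 2 applies to the Fisher weight and to the constant weight. For real-analytic links, including the logistic, probit, and Student $t$ links, it applies for every $R>0$.

We now turn to the exceptional weight.

**Theorem 3.** Assume (A), and suppose $S(a)\neq0$ for some $|a|\le R/2$. For $s\ge1$, put
$$r_n=\frac1{\sqrt n}+\frac{\{(s-1)\wedge k\}\log p}{n}.$$
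Then
$$r_n+\delta^2+\Big(\frac{\log p}{n}\Big)^{3/2}\ \lesssim\ L_\alpha^*(\Theta_*(k,s))\ \lesssim\ r_n+\delta^{3/2}. \tag{7}$$

The condition on $S$ holds for every link when $R$ is large. Indeed, $S\equiv0$ would make $(f')^{-1/2}$ affine and positive on $\mathbb R$, hence constant, and $f$ would be unbounded. For the logistic, probit, and $t_\nu$ links, $S(0)$ equals $-1/2$, $-1$, and $-(\nu+1)/\nu$, so any $R$ suffices.

Theorem 3 has three consequences.

- If $k\log p\lesssim n^{2/3}$, the minimax length is exactly of order $r_n$. Root-$n$ inference is then possible if and only if $\{(s-1)\wedge k\}\log p\lesssim\sqrt n$.
- If $k$ is bounded, the two sides of (7) agree. Taking $s=1$ and $\log p\gg n^{2/3}$ shows that the threshold $n^{2/3}$ cannot be raised as a condition on $k\log p$ alone.
- If $k\log p\gg n^{3/4}$, root-$n$ inference is impossible for every $s$.

For general $k$, the term $\delta^{3/2}$ is necessary within a large class of statistics. Say that $T$ has *sample degree* at most $D$ if it is a finite sum of square-integrable functions, each depending on at most $D$ observations. This class includes $U$-statistics of order $D$ with arbitrary square-integrable kernels, and all polynomials of degree $D$ in the data. The notion follows Brennan et al. (2021).

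**Theorem 4.** Under the conditions of Theorem 3, there are $c>0$, a point $\theta_0\in\Theta_*(2,1)$, and a prior $\pi$ on $\Theta_*(k,1)$ with the following properties. Under $\pi$, the coefficient $\beta_1$ is constant and differs from its value at $\theta_0$ by at least $c\delta^{3/2}$. Uniformly over statistics $T$ of sample degree at most $cn\delta^{3/2}$,
$$|E_\pi T-E_{\theta_0}T|\le o(1)\,\{\mathrm{Var}_{\theta_0}(T)\}^{1/2}.$$
Consequently, every such $T$ satisfies $\sup_{\theta\in\Theta_*(k,1)}E_\theta(T-\beta_1)^2\gtrsim\delta^3$.

When $k\log p\ge n^{2/3}$, the permitted degree is at least $c\sqrt n$. For polynomial $p$, bounds of this kind are commonly regarded as evidence of computational hardness. They do not prove hardness for all polynomial-time algorithms.

### 3.3. Adaptivity of Optimal CIs

The proofs bound the expected length from below at points whose regression vector has at most two nonzero entries. Under Theorem 2, a CI that is valid over $\Theta_\omega(k,s)$ thus has expected length at least $c\delta$ even at such a point. It cannot adapt to the root-$n$ rate unless $k\log p\lesssim\sqrt n$.

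For the square-root weight, the single interval (5) adapts throughout the region $k\log p=o(n^{2/3})$, $s\log p=o(\sqrt n)$. The case $s>k$ is covered because $\Theta_*(k,s)\subset\Theta_*(s,s)$. Truncating $\hat\sigma$ at a large constant preserves asymptotic coverage and makes the expected length $O(n^{-1/2})$.

## 4. Discussion

The Fisher weight is chosen for variance, whereas the square-root weight is chosen for bias. The variance $\sigma^2$ can therefore exceed the Fisher bound, and we claim only rate optimality. The spaces $\Theta_\omega(k,s)$ also describe different assumptions for different weights. They agree at points where $\beta_1=0$ and the first covariate has a linear conditional mean given the others, but in general sparsity for one weight does not imply sparsity for another.

Two questions are not settled here. First, for polynomial $p$, small $s$, and $n^{2/3}\ll k\log p\lesssim n^{3/4}$, we do not know whether a computationally unrestricted procedure attains the root-$n$ rate over $\Theta_*(k,s)$. Second, Theorem 2 treats one weight at a time and does not cover simultaneous assumptions on several Hessians.

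## Appendix A. Proofs of the Upper Bounds

Write $t=X^\top\beta$ and $H=H_{\omega_*}$. Sub-Gaussianity and the Cauchy–Schwarz inequality give a constant $T_0$ such that, for all unit $v$,
$$E\big[\mathbf 1\{|t|\le T_0\}\min\{(X^\top v)^2,T_0^2\}\big]\ge 1/(2M). \tag{8}$$
Hence $E[h(t)XX^\top]\succeq c_hI$ for each fixed positive continuous $h$. In particular, the eigenvalues of $H$ and the norm $\|u\|_2$ are of order one.

### A.1. Preliminary Lemmas

For a fixed vector $\Delta$, put $d=X^\top\Delta$. Let $V$ denote an envelope of the form
$$V=C(1+|t|+|d|)^C\exp\{C|d|(1+|t|+|d|)\},$$
with $C$ depending only on $f$. If $d=\|\Delta\|_2w$ and $\|\Delta\|_2\le1$, the exponent is at most $C\|\Delta\|_2(1+t^2+2w^2)$. Both $t$ and $w$ are sub-Gaussian. Any fixed moment of $V$ is therefore bounded once $\|\Delta\|_2$ is small enough.

**Lemma 1.** The following bounds hold:

(a) $|E[\psi(y,t+d)\mid X]+\omega_*(t)d|\le|d|^3V$;

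(b) $|E[\psi'(y,t+d)\mid X]+\omega_*(t)|\le d^2V$;

(c) $E[\psi(y,t+d)^2+\psi'(y,t+d)^2\mid X]\le V$;

(d) $E[\{\psi(y,t+d)-\psi(y,t)\}^2\mid X]\le d^2V$ and $|\omega_*(t+d)-\omega_*(t)|\le|d|V$.

*Proof.* By (L2), the ratio of any two values of $f'$ between $t$ and $t+d$ is at most $V$, and $|S|\le V$ on this segment. There, the function
$$\Psi(x)=E[\psi(y,x)\mid X]=\{f(t)-f(x)\}/\sqrt{f'(x)}$$
satisfies $|\Psi|\le|d|V$. By (3), also $|\Psi''|\le|d|V$. Since $\Psi(t)=0$ and $\Psi'(t)=-\omega_*(t)$, integration gives (a) and (b).

Part (c) follows from (L2) and the identities
$$E[\psi(y,x)^2\mid X]=\frac{f(t)\{1-f(t)\}}{f'(x)}+\Psi(x)^2,\qquad \psi'=-\omega_*-\frac{f''}{2f'}\psi.$$
The same bound holds along the whole segment. Integrating $\psi'$ and $\omega_*'=\omega_*f''/(2f')$ gives (d). ∎

Define the norm $\|v\|_*=\|v\|_2+\|v\|_1/\sqrt k$.

**Lemma 2.** Uniformly over $\Theta(k)$, with probability tending to one, $\|\hat\beta^0-\beta\|_*\lesssim\sqrt\delta$.

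*Proof.* We follow the restricted convexity argument of Negahban et al. (2012). By a sub-Gaussian union bound, $\|\mathbb E_1[X\{y-f(t)\}]\|_\infty\le\lambda/2$ with probability tending to one. On this event, the change $Q(v)$ in the objective from $\beta$ to $\beta+v$ satisfies
$$Q(v)\ge\mathcal R(v)+\tfrac\lambda2\|v\|_1-2\lambda\sqrt k\|v\|_2,$$
where $\mathcal R(v)=\mathbb E_1[F(t+X^\top v)-F(t)-f(t)X^\top v]\ge0$. Thus $Q(v)\le0$ implies $\|v\|_1\le4\sqrt k\|v\|_2$.

Write such a vector as $v=rw$ with $\|w\|_2=1$, and suppose $r\le1$. Since $f'$ is bounded below on $[-2T_0,2T_0]$,
$$\mathcal R(v)\ge cr^2\,\mathbb E_1\big[\mathbf 1\{|t|\le T_0\}\min\{(X^\top w)^2,T_0^2\}\big].$$
By symmetrization and contraction, the expected maximal deviation of this average from its mean over $\|w\|_1\le4\sqrt k$ is $O(\sqrt\delta)$. With (8), this gives $\mathcal R(v)\ge c'r^2$ for all such $v$, with probability tending to one.

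The convex set $\{Q\le0\}$ contains zero and therefore lies inside the ball of radius $3\lambda\sqrt k/c'$, because it cannot meet the boundary sphere. A minimizer exists and satisfies the claim. ∎

Given fold 1, the vector $\omega_*(X^\top\hat\beta^0)^{1/2}X$ is sub-Gaussian. Bernstein's inequality and a net argument show that, with probability tending to one, all principal submatrices of $\hat G-E\hat G$ of size $2k$ have operator norm at most $C_0\sqrt\delta$. Here $C_0$ does not depend on $C_\lambda$.

Sorting the coordinates of any vector $a$ into blocks of size $k$ writes it as a sum of $k$-sparse vectors whose Euclidean norms sum to at most $\|a\|_*$. Also, Lemmas 1(d) and 2 give $\|E\hat G-H\|_{\rm op}\lesssim\sqrt\delta$. Hence, for all $a,b$,
$$|a^\top(\hat G-H)b|\le C_0\sqrt\delta\,\|a\|_*\|b\|_*+C\sqrt\delta\,\|a\|_2\|b\|_2. \tag{9}$$

Call a vector $e$ *$\eta$-small* if $|a^\top e|\le\frac\lambda2\|a\|_1+\eta\|a\|_2$ for all $a$.

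**Lemma 3.** Suppose (9) holds, $\|x\|_0\le m\le k$, and $z-\hat Gx$ is $\eta$-small with $\eta\lesssim\sqrt\delta$. For large $n$, the minimizer $\mathcal L(z)$ exists, and $v=\mathcal L(z)-x$ satisfies
$$\|v\|_2\lesssim\lambda\sqrt m+\eta,\qquad\lambda\|v\|_1\lesssim(\lambda\sqrt m+\eta)^2,\qquad\|v\|_*\lesssim\sqrt\delta.$$

*Proof.* If the objective at $x+v$ is no larger than at $x$, then
$$\tfrac12v^\top\hat Gv+\tfrac\lambda2\|v\|_1\le(2\lambda\sqrt m+\eta)\|v\|_2.$$
Since $\hat G\succeq0$, this gives $\|v\|_*\lesssim\|v\|_2$. By (9), $v^\top\hat Gv\ge c\|v\|_2^2$. Substitution proves the three bounds. It also shows that the sublevel set is bounded, so a minimizer exists. ∎

### A.2. Proof of Theorem 1

It suffices to analyze one rotation. Each bound below holds with probability tending to one.

*The preliminary direction.* We have $e_1-\hat Gu=(H-\hat G)u$ and $\|u\|_*\le2\|u\|_2$. By (9), this vector is $C\sqrt\delta$-small when $C_\lambda$ is large. Lemma 3 gives $\|\hat u^0-u\|_*\lesssim\sqrt\delta$.

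*The updates.* Condition on folds 1 and 2. By Lemma 1(c), each coordinate averaged in Step 3 has variance bounded by a constant that does not depend on $C_\lambda$. By Chebyshev's inequality, a block mean misses its expectation by more than $\lambda/4$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $p^{-3}$.

Let $(x,x^0,h)$ be either $(\beta,\hat\beta^0,\hat g)$ or $(u,\hat u^0,\hat r)$. A union bound, Lemma 1(a,b), and Hölder's inequality give
$$h=-H(x^0-x)+e'+e'',\qquad\|e'\|_\infty\le\lambda/4,\qquad\|e''\|_2\lesssim\delta.$$
Thus
$$\hat Gx^0+h-\hat Gx=(\hat G-H)(x^0-x)+e'+e''. \tag{10}$$
By (9), the inner product of the first term on the right with any $a$ is at most $C\delta\|a\|_*$ in absolute value. Since $\delta/\sqrt k=o(\lambda)$, the vector (10) is $C\delta$-small. With $\Delta=\hat\beta-\beta$, Lemma 3 yields
$$\|\Delta\|_*\lesssim\sqrt\delta,\qquad\|\hat u-u\|_2\lesssim\lambda\sqrt s+\delta,\qquad\lambda\|\hat u-u\|_1\lesssim(\lambda\sqrt s+\delta)^2. \tag{11}$$

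*The projection error.* The optimality condition for $\hat\beta$ gives $\|\hat G\hat\beta-\hat G\hat\beta^0-\hat g\|_\infty\le\lambda$. Combining it with (10) and then (9), we obtain
$$|a^\top H\Delta|\le2\lambda\|a\|_1+C\delta\|a\|_2\qquad\text{for all }a.$$
Taking $a=\hat u-u$ and using (11) gives
$$|(\hat u-u)^\top H\Delta|\lesssim s\log p/n+\delta^2. \tag{12}$$

If $s=1$ and (4) is used, Lemma 1(b,c) and Chebyshev's inequality give $\|\hat u-u\|_2=O_P(n^{-1/2}+\delta)$. The left side of (12) is then $o_P(n^{-1/2})+O_P(\delta^{3/2})$.

*The final correction.* Condition on folds 1 to 3. Since $\Delta_1=u^\top H\Delta$, Lemma 1(a) gives
$$\hat\beta_1+E\hat\xi-\beta_1=(u-\hat u)^\top H\Delta+O(\delta^{3/2}).$$
By Lemma 1(c,d),
$$E(\hat\xi-\xi)^2\lesssim\|\hat u-u\|_2^2+\|\Delta\|_2^2=o_P(1).$$
As $E\xi=0$, it follows that $\mathbb E_4\hat\xi-E\hat\xi=\mathbb E_4\xi+o_P(n^{-1/2})$. Averaging over the rotations proves (6).

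*Normality and variance.* We have
$$\sigma^2=E\Big[(u^\top X)^2\,\frac{f(t)\{1-f(t)\}}{f'(t)}\Big]\asymp1$$
by (8) and (L2). Condition (L2) also gives $1/f'(t)\le Ce^{Ct^2}$. Hence, for a small fixed $\eta>0$,
$$E|\xi|^{2+\eta}\le E\Big[|u^\top X|^{2+\eta}\,\frac{f(t)\{1-f(t)\}}{f'(t)^{1+\eta/2}}\Big]\le C.$$
The central limit theorem for $\xi_i$ and the law of large numbers for $\xi_i^2$ therefore hold uniformly. Finally, $n^{-1}\sum_i(\hat\xi_i-\xi_i)^2=o_P(1)$ gives $\hat\sigma^2=\sigma^2+o_P(1)$. ∎

### A.3. An Upper Bound Without Hessian Sparsity

**Lemma 4.** $L_\alpha^*(\Theta(k))\lesssim n^{-1/2}+\delta$.

*Proof.* We use a simplified form of the estimator of Cai, Guo, and Ma (2021). Put $\Delta=\hat\beta^0-\beta$ and $\hat G_1=\mathbb E_2[f'(X^\top\hat\beta^0)XX^\top]$. Let $\bar u$ minimize $\mathbb E_2(a^\top X)^2$ subject to $\|\hat G_1a-e_1\|_\infty\le\lambda$.

Condition on fold 1. The vector $(E\hat G_1)^{-1}e_1$ has bounded norm by the argument for (8), and it is feasible with probability tending to one by Bernstein's inequality. Hence $\mathbb E_2(\bar u^\top X)^2=O_P(1)$.

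The error of $\hat\beta_1^0+\bar u^\top\mathbb E_2[X\{y-f(X^\top\hat\beta^0)\}]$ equals
$$\bar u^\top\mathbb E_2[X\{y-f(t)\}]+(e_1-\hat G_1\bar u)^\top\Delta+\mathbb E_2[(\bar u^\top X)\,\zeta],\qquad|\zeta|\le d^2V.$$
The first term is $O_P(n^{-1/2})$, because $\bar u$ does not use the outcomes in fold 2. The second is $O_P(\delta)$ by Lemma 2. The third is $O_P(\delta)$ by the Cauchy–Schwarz inequality and $Ed^4V^2\lesssim\delta^2$. An interval of half-width $C(n^{-1/2}+\delta)$ therefore has the required coverage for large $n$. ∎

## Appendix B. Proofs of the Lower Bounds

We add a weak signal in a random sparse direction and perturb the design along that direction. The perturbation preserves the conditional case probabilities given the first two covariates, and it keeps the Hessian in the required form. These two requirements force a shift in $\beta_1$.

### B.1. A One-Dimensional Construction

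Let $\mathrm{He}_r$ be the monic Hermite polynomials. Since $\mathrm{He}_0,\dots,\mathrm{He}_4$ are linearly independent on $[-1,1]$, there are bounded functions $h_1,\dots,h_4$ with
$$\int h_i\,\mathrm{He}_r\,\phi=\mathbf 1\{i=r\},\qquad 0\le r\le4.$$
Fix $\varepsilon_0>0$ such that $|\sum_ix_ih_i|\le1/2$ whenever $\|x\|_\infty\le2\varepsilon_0$.

**Lemma 5.** Fix $a\in\mathbb R$ and a weight $\omega$. Let $\tau>0$ be small, $|\mu|\le\tau$, $|\varepsilon|\le\varepsilon_0$, and $\nu=(\mu,0,\varepsilon,0)$. There are a number $b=a+O(\tau)$ and a density $q=\phi\,(1+\sum_ix_ih_i)$, with $x=\nu+O(\tau)$ and $1/2\le q/\phi\le3/2$, such that
$$\int f(b+\tau z)q(z)\,dz=f(a), \tag{13}$$
$$\int\omega(b+\tau z)\{\mathrm{He}_r(z)-\nu_r\}q(z)\,dz=0,\qquad1\le r\le4. \tag{14}$$
Moreover,
$$b-a=-\tau\mu-\kappa_\omega(a)\tau^2+O(\tau^3). \tag{15}$$
If $\omega=\omega_*$ and $\mu=0$, then
$$b-a=\tfrac1{12}S(a)\,\varepsilon\tau^3+\tfrac18S'(a)\,\tau^4+O(\tau^5). \tag{16}$$
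All remainders are uniform in $\mu$ and $\varepsilon$.

*Proof.* For $|b-a|\le1$, boundedness and smoothness give $|\omega(b+\tau z)-\omega(b)|\le C\tau|z|$. After division by $\omega(b)$, the equations (14) form a linear system
$$\{I+O(\tau)\}x=\nu+O(\tau).$$
Its solution $x(b)=\nu+O(\tau)$ is continuous in $b$ and defines a density with the stated bounds. With this choice, the left side of (13) is continuous in $b$ and equals $f(b)+O(\tau)$. The intermediate value theorem gives a solution $b=a+O(\tau)$.

Let $Z$ have density proportional to $\omega(b+\tau z)q(z)$. By (14), its first four moments are $\mu$, $1$, $\varepsilon+3\mu$, and $3$. Put $\Lambda(t)=\{f(t)-f(a)\}/\omega(t)$. Equation (13) says that $E\Lambda(b+\tau Z)=0$, so
$$0=\Lambda(b)+\tau\mu\Lambda'(b)+\frac{\tau^2}2\Lambda''(b)+\frac{\tau^3}6(\varepsilon+3\mu)\Lambda'''(b)+\frac{\tau^4}8\Lambda''''(b)+O(\tau^5). \tag{17}$$
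To justify the remainder, note that the Taylor error multiplied by $\omega(b+\tau z)$ is at most $C|\tau z|^5$. For $|\tau z|\le1$ this follows from smoothness. For $|\tau z|>1$ it follows from the boundedness of $\omega$ and $\omega\Lambda$.

Now $\Lambda(a)=0$, $\Lambda'(a)>0$, and $\Lambda''(a)=2\kappa_\omega(a)\Lambda'(a)$. Equation (17) first gives $b-a=O(\tau^2)$ and then gives (15).

If $\omega=\omega_*$ and $\mu=0$, then (15) gives $b-a=O(\tau^3)$. Also $\Lambda=-\psi(f(a),\cdot)$, so $\Lambda''=-S\Lambda/2$ by (3). Therefore
$$\Lambda''(b)=O(\tau^3),\qquad\Lambda'''(a)=-\tfrac12S(a)\Lambda'(a),\qquad\Lambda''''(a)=-S'(a)\Lambda'(a).$$
Substituting these in (17) proves (16). ∎

### B.2. The Least Favorable Family

Fix $|a|\le R/2$. Let $A\sim\mathrm{Bernoulli}(1/2)$ and $X=(A,1-A,W)$, with $W\in\mathbb R^{p-2}$. At the null point $\theta_0$, take $W\sim N(0,I)$ independent of $A$, and $\beta=(a,a,0)$. Its Hessian is diagonal for every weight.

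Let $1\le m\le k-2$, and let $v\in\mathbb R^{p-2}$ have $m$ entries equal to $m^{-1/2}$ and all others zero. Obtain $(b_1,q_1)$ from Lemma 5 with parameters $(\tau,\mu,\varepsilon)$, and $(b_0,q_0)$ with parameters $(\tau,0,0)$. Define $\theta_v$ as follows:

- The regression vector is $\beta=(b_1,b_0,\tau v)$.
- Given $A=g$, the vector $W$ has density $(q_g/\phi)(v^\top w)$ with respect to $N(0,I)$.

The prior $\pi$ chooses the support of $v$ uniformly.

*Membership.* The design density is between $1/2$ and $3/2$ times the null density. Thus $\theta_v\in\Theta(k)$ under (A) when $\tau$ is small. Given $A$, the component of $W$ orthogonal to $v$ is standard Gaussian and independent of $v^\top W$. Writing $\bar\omega_g=E[\omega(X^\top\beta)\mid A=g]$, we get from (14)
$$E[\omega(X^\top\beta)W\mid A=g]=g\mu\bar\omega_gv,\qquad E[\omega(X^\top\beta)WW^\top\mid A=g]=\bar\omega_gI. \tag{18}$$
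Hence $H_\omega$ is exactly diagonal when $\mu=0$. For general $\mu$, its only off-diagonal entries join coordinate 1 to the support of $v$, so $\|H_\omega^{-1}e_1\|_0\le m+1$.

*Likelihood ratios.* Under $\theta_0$, the variables $A,y,W$ are independent. The likelihood ratio of one observation is $L_v=\ell_{A,y}(v^\top W)$, where
$$\ell_{g,y}(z)=\frac{q_g(z)}{\phi(z)}\Big\{\frac{f(b_g+\tau z)}{f(a)}\Big\}^y\Big\{\frac{1-f(b_g+\tau z)}{1-f(a)}\Big\}^{1-y}.$$
By (13), $\int\ell_{g,y}\phi=1$. By Lemma 5, $\ell_{g,y}=1+g\varepsilon h_3+O(\tau)$ in $L^2(\phi)$. Its coefficients $c_r(g,y)$ in the orthonormal Hermite basis therefore satisfy
$$c_1^2+c_2^2\lesssim\tau^2,\qquad\sum_{r\ge3}c_r^2\lesssim\tau^2+\varepsilon^2.$$
For $\rho=v^\top v'\in[0,1]$, Mehler's formula gives
$$0\le K(v,v'):=E_{\theta_0}[L_vL_{v'}]-1=E_{\theta_0}\sum_{r\ge1}c_r(A,y)^2\rho^r\le C(\tau^2\rho+\varepsilon^2\rho^3). \tag{19}$$

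For two independent draws from $\pi$, we have $\rho=J/m$, where the overlap $J$ is hypergeometric. Its moment generating function is bounded by the binomial one (Hoeffding 1963). Thus, for fixed $0<\eta<1-2\gamma$,
$$Ee^{\eta J\log p}\le\exp\{m^2p^\eta/(p-2)\}\to1. \tag{20}$$

Set $\tau^2=c_1m\log p/n$ with $c_1$ small. If $|\varepsilon|\le\tau$, then (19) and (20) give
$$1+\chi^2(P_\pi,P_{\theta_0})=E(1+K)^n\le Ee^{Cc_1J\log p}\to1, \tag{21}$$
where $P_\pi$ and $P_{\theta_0}$ are the laws of the full sample.

*From testing to length.* Consider any CI that is valid at $\theta_0$ and on the support of $\pi$. Under $\theta_0$, it contains both $a$ and $b_1$ with probability at least $1-2\alpha-\mathrm{TV}(P_\pi,P_{\theta_0})$. As in Cai and Guo (2017), it follows that
$$E_{\theta_0}L(\mathrm{CI})\ge\{1-2\alpha-\mathrm{TV}(P_\pi,P_{\theta_0})\}\,|b_1-a|. \tag{22}$$

The same argument applies to the single alternative $\beta=(a+c/\sqrt n,a,0)$ with the null design. Its Hessian is diagonal, and its chi-squared divergence from the null is at most $e^{Cc^2}-1$. Taking $c$ small gives a lower bound of order $n^{-1/2}$ for every weight.

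### B.3. Proofs of Theorem 2 and Corollary 1

For (a), take $m=k-2$ and $\mu=\varepsilon=0$. All Hessians are diagonal by (18), and $|b_1-a|\asymp\tau^2\asymp\delta$ by (15). Equations (21) and (22), together with the $n^{-1/2}$ bound, prove the lower bound. Lemma 4 gives the upper bound.

For (b), use $X=(A,1,(1+A)W)$ and the null vector $\beta=(0,a,0)$. Obtain $(b_g,q_g)$ from Lemma 5 with parameters $((1+g)\tau,0,0)$, define the law of $W$ as before, and take $\beta=(b_1-b_0,b_0,\tau v)$. The Hessian consists of a $2\times2$ block and a multiple of the identity, so all these points lie in $\Theta_\omega(k,2)$. By (15),
$$\beta_1=-3\kappa_\omega(a)\tau^2+O(\tau^3).$$
The likelihood ratio has the previous form with $(1+g)\tau$ in place of $\tau$, so (21) still holds. The average power of a level-$\alpha$ test under $\pi$ is therefore at most $\alpha+o(1)$. ∎

For Corollary 1, it suffices to show that $\kappa_\omega\not\equiv0$. For $\omega=1$, the contrary would make $f$ affine. For the Fisher weight, it would give
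$$f'=c\{f(1-f)\}^{2/3},$$
which is Anscombe's parametrization of the binomial family. Then $f^{-1}$ would be bounded, because $\int_0^1\{x(1-x)\}^{-2/3}dx<\infty$. Both conclusions contradict (L1). If $f$ is real-analytic, so is $\kappa_\omega$, and it cannot vanish on an interval. ∎

### B.4. Proof of Theorem 3

*Upper bound.* Use an interval of half-width $C(r_n+\delta^{3/2})$. For $s=1$, center it at the estimator based on (4). For $2\le s\le k$, center it at $\tilde\beta_1$. Theorem 1 gives the coverage in both cases. For $s>k$, use Lemma 4.

*Lower bound.* The term $n^{-1/2}$ was obtained in Section B.2. We treat the other three terms separately.

First, for $s\ge2$, take $m=(s-1)\wedge(k-2)$, $\mu=\tau$, and $\varepsilon=0$. The alternatives lie in $\Theta_*(k,s)$, and (15) gives $|b_1-a|\asymp m\log p/n$. Since $m\ge\{(s-1)\wedge k\}/3$, equations (21) and (22) give the second term of $r_n$.

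Second, take $m=k-2$, $\mu=0$, and $\varepsilon=\pm\tau$, choosing the sign so that $\varepsilon S(a)S'(a)\ge0$. The Hessians are diagonal. By (16), $|b_1-a|\gtrsim\tau^4\asymp\delta^2$, and (21) and (22) apply again.

Third, we change the null design. Let the coordinates of $W$ be independent of each other and of $A$, each with density $q^0=\phi(1+\varepsilon_0h_3)$. This density has mean zero and variance one. Keep $\beta=(a,a,0)$.

Obtain $(b,q)$ from Lemma 5 with $\tau^2=c_1\log p/n$, $\mu=0$, and $\varepsilon=\varepsilon_0$. Under alternative $l\in\{1,\dots,p-2\}$, give $W_l$ the density $q$ and set $\beta=(b,b,\tau e_l)$.

In each of these designs, the coordinates of $W$ are independent and uniformly sub-Gaussian, and all but at most one are centered. Also $q/q^0\ge1/3$. The null and the alternatives therefore belong to $\Theta(3)$, and their Hessians are diagonal by (14).

By (13), each likelihood ratio $L_l$ has conditional null mean one given $(A,y)$. Hence $E[L_lL_{l'}]=1$ for $l\ne l'$. Since $q/q^0=1+O(\tau)$, we also have $EL_l^2\le1+C\tau^2$. The uniform mixture over $l$ thus satisfies
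$$\chi^2\le e^{Cn\tau^2}/(p-2)\to0$$
for small $c_1$. By (16), $|b-a|\asymp(\log p/n)^{3/2}$, and (22) completes the proof. ∎

### B.5. Proof of Theorem 4

Use the family of Section B.2 with $m=k-2$, $\tau^2=c_1m\log p/n$, $\mu=0$, and $\varepsilon=\varepsilon_0$. All Hessians are diagonal, and (16) gives $|b_1-a|\asymp\delta^{3/2}$.

Write $O_i=(X_i,y_i)$. Under $\theta_0$, the mixture likelihood ratio has the orthogonal decomposition
$$\sum_{I\subset\{1,\dots,n\}}E_v\prod_{i\in I}\{L_v(O_i)-1\}.$$
Terms with $|I|>D$ are orthogonal to every statistic $T$ of sample degree at most $D$. By the Cauchy–Schwarz inequality,
$$|E_\pi T-E_{\theta_0}T|^2\le\mathrm{Var}_{\theta_0}(T)\sum_{j=1}^D\binom nj EK^j. \tag{23}$$

For $j\le D$, we have $(3j)!/j!\le(3D)^{2j}$. Consequently, for $z\ge0$,
$$\sum_{j=0}^D\frac{z^j}{j!}\le\sum_{j=0}^D\frac{(9D^2z)^{j}}{(3j)!}\le\exp\{(9D^2z)^{1/3}\}.$$
By (19), $nK\le x+z$ with $x=Cc_1J\log p$ and $z=CnJ^3/m^3$. Hence
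$$\sum_{j=0}^D\binom njK^j\le e^x\sum_{j=0}^D\frac{z^j}{j!}\le\exp\Big\{Cc_1J\log p+\frac{(9CD^2n)^{1/3}}mJ\Big\}.$$

If $D\le cn\delta^{3/2}$, then $(D^2n)^{1/3}\le c^{2/3}k\log p\le3c^{2/3}m\log p$. For small $c_1$ and $c$, equation (20) shows that the sum in (23) tends to zero. This proves the first claim.

Finally, let $\mathcal E=\sup_{\theta\in\Theta_*(k,1)}\{E_\theta(T-\beta_1)^2\}^{1/2}$. Then
$$|b_1-a|\le|E_\pi T-b_1|+|E_{\theta_0}T-a|+|E_\pi T-E_{\theta_0}T|\le\{2+o(1)\}\mathcal E,$$
which proves the second claim. ∎

## References

Alefeld, G. (1981), "On the Convergence of Halley's Method," *American Mathematical Monthly*, 88, 530–536.

Anscombe, F. J. (1964), "Normal Likelihood Functions," *Annals of the Institute of Statistical Mathematics*, 16, 1–19.

Bellec, P. C., and Zhang, C.-H. (2022), "De-Biasing the Lasso With Degrees-of-Freedom Adjustment," *Bernoulli*, 28, 713–743.

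Belloni, A., Chernozhukov, V., and Wei, Y. (2016), "Post-Selection Inference for Generalized Linear Models With Many Controls," *Journal of Business & Economic Statistics*, 34, 606–619.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024), "A Neyman-Orthogonalization Approach to the Incidental Parameter Problem in Likelihood Models," arXiv:2412.10304.

Bradic, J., Fan, J., and Zhu, Y. (2022), "Testability of High-Dimensional Linear Models With Nonsparse Structures," *The Annals of Statistics*, 50, 615–639.

Brennan, M., Bresler, G., Hopkins, S. B., Li, J., and Schramm, T. (2021), "Statistical Query Algorithms and Low-Degree Tests Are Almost Equivalent," *Conference on Learning Theory*.

Cai, T. T., and Guo, Z. (2017), "Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity," *The Annals of Statistics*, 45, 615–646.

Cai, T. T., Guo, Z., and Ma, R. (2021), "Statistical Inference for High-Dimensional Generalized Linear Models With Binary Outcomes," *Journal of the American Statistical Association*, doi:10.1080/01621459.2021.1990769.

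Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018), "Double/Debiased Machine Learning for Treatment and Structural Parameters," *The Econometrics Journal*, 21, C1–C68.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017), "Statistical Query Lower Bounds for Robust Estimation of High-Dimensional Gaussians and Gaussian Mixtures," *IEEE Symposium on Foundations of Computer Science*.

Friedman, J., Hastie, T., and Tibshirani, R. (2000), "Additive Logistic Regression: A Statistical View of Boosting," *The Annals of Statistics*, 28, 337–407.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Javanmard, A., and Montanari, A. (2018), "Debiasing the Lasso: Optimal Sample Size for Gaussian Designs," *The Annals of Statistics*, 46, 2593–2622.

Jin, J., and Syrgkanis, V. (2025), "Sharp Structure-Agnostic Lower Bounds for General Linear Functional Estimation," arXiv:2512.17341.

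Lugosi, G., and Mendelson, S. (2019), "Mean Estimation and Regression Under Heavy-Tailed Distributions: A Survey," *Foundations of Computational Mathematics*, 19, 1145–1190.

Ma, R., Cai, T. T., and Li, H. (2021), "Global and Simultaneous Hypothesis Testing for High-Dimensional Logistic Regression Models," *Journal of the American Statistical Association*, 116, 984–998.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018), "Orthogonal Machine Learning: Power and Limitations," *International Conference on Machine Learning*.

Negahban, S., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012), "A Unified Framework for High-Dimensional Analysis of M-Estimators With Decomposable Regularizers," *Statistical Science*, 27, 538–557.

Ning, Y., and Liu, H. (2017), "A General Theory of Hypothesis Tests and Confidence Regions for Sparse High Dimensional Models," *The Annals of Statistics*, 45, 158–195.

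Tan, Z. (2019), "On Doubly Robust Estimation for Logistic Partially Linear Models," arXiv:1901.09138.

Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. (2010), "On Doubly Robust Estimation in a Semiparametric Odds Ratio Model," *Biometrika*, 97, 171–180.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014), "On Asymptotically Optimal Confidence Regions and Tests for High-Dimensional Models," *The Annals of Statistics*, 42, 1166–1202.
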